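# Sample Size and Computation in Causal Inference with Discrete Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models distinguish cause from effect for discrete variables, provided that one can find a regression function with independent residuals or rule out that one exists. There are exponentially many candidates, and in practice the search is done heuristically. We study how much data it needs when both variables take $k$ values. With unlimited computation, order $k\log k$ observations determine the causal direction, and for cyclic variables this is optimal. We then give a polynomial-time method that fits and tests the model for every function, noise and input distribution. Up to logarithms it uses $k^{7/5}$ observations for integer-valued variables and $k^{3/2}$ for cyclic ones. We prove matching lower bounds for low-degree polynomials, both for fitting and for testing. In the cyclic case a polynomial gap between the statistical and the low-degree sample size remains even if one asks only for the direction.

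## 1 Introduction

Conditional independences cannot tell $X\to Y$ from $Y\to X$. Additive noise models
$$Y=f(X)+N,\qquad N\perp\!\!\!\perp X,$$
often can, because they rarely hold in both directions (Shimizu et al., 2006; Hoyer et al., 2009). Peters, Janzing and Schölkopf (2009) introduced them for discrete variables in two versions: addition in $\mathbb Z$ (the *integer constraint*) and addition modulo $k$ (the *cyclic constraint*). Their method looks in each direction for a function whose residuals pass an independence test.

Their theory concerns the population distribution, and two difficulties remain for finite samples. First, there are $k^k$ functions, so they use a local search without a guarantee. Second, their $\chi^2$ test needs a well-filled contingency table, which can mean order $k^2$ observations. Suzuki et al. (2014) also ask for a sample about as large as the table, and Budhathoki and Vreeken (2018) minimize the residual entropy heuristically. For continuous variables, consistency was proved by Kpotufe et al. (2014).

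General results on distribution testing do better than $k^2$. One can compare every shift of every row of the table with a reference row by an optimal closeness test (Chan et al., 2014). This takes polynomial time and about $k^{5/3}$ observations. Applying the independence test of Diakonikolas et al. (2021) to all functions at once takes exponential time and about $k^{3/2}$ observations.

The closest studied problem is multi-reference alignment, in which shifted copies of a signal are seen in Gaussian noise. For a random signal of length $k$, Romanov, Bendory and Ordentlich (2021) show that exhaustive search works at a signal-to-noise ratio of order $\log k$ per copy. They also observe that aligning two copies needs order $\sqrt k$. This suggests our rates for cyclic regression. It does not cover arbitrary noise distributions, the integer constraint, the test of the model or the causal direction.

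Our main result is that polynomial time suffices with about $k^{7/5}$ observations under the integer constraint and $k^{3/2}$ under the cyclic constraint, and that low-degree polynomials fail below these exponents. At such sample sizes almost all cells of the table are empty.

Section 2 defines the tasks, Section 3 states the results and Section 4 describes the method. Section 5 lists what remains open. All proofs are in the appendix.

## 2 Additive Noise Models and Finite Samples

We observe $M$ independent draws from a distribution $P$ on $[k]^2$, where $[k]=\{0,\dots,k-1\}$. Row $x$ is the conditional law $P_x$ of $Y$ given $X=x$. We write $\mathrm{TV}$ for total variation distance and $a^e(z)=a(z-e)$ for a translate. The letters $c,C$ denote positive constants, absolute unless indicated otherwise, and $k$ is always sufficiently large.

### 2.1 Integer and Cyclic Constraint

Let $F$ be the set of forward models $p(x)\,n(y-f(x))$. Under the integer constraint, $f:[k]\to\mathbb Z$ and $n$ is a law on $\mathbb Z$. Under the cyclic constraint, $\mathbb Z$ is replaced by $\mathbb Z_k=\mathbb Z/k\mathbb Z$. The set $B$ of backward models is obtained by exchanging $X$ and $Y$. We put
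$$\alpha=7/5\quad\text{(integer constraint)},\qquad \alpha=3/2\quad\text{(cyclic constraint)}.$$

### 2.2 Three Tasks

Let $\operatorname{dep}(f)$ be the total variation distance between the law of $(X,Y-f(X))$ and the product of its marginals. Then $\mathrm{TV}(P,F)\le\operatorname{dep}(f)$. For $0<\varepsilon<1$ we consider the following tasks, each to be solved with probability at least $2/3$.

- **Regression.** Given that $P\in F$, find $\hat f$ with $\operatorname{dep}(\hat f)\le\varepsilon$.
- **Model test.** Distinguish $P\in F$ from $\mathrm{TV}(P,F)>\varepsilon$.
- **Direction.** Given that $P$ lies in one of $F,B$ and has distance more than $\varepsilon$ from the other, decide in which it lies.

A model test solves the direction task. Run both ways, it gives the four answers of Peters et al.: either direction, both, or neither.

## 3 Sample Size

### 3.1 Unlimited Computation

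**Theorem 1.** *Under either constraint, $Ck\log k/\varepsilon^2$ observations suffice for regression and for the direction. Under the cyclic constraint and for $\varepsilon\le1/80$, the direction cannot be decided from fewer than $ck\log k/\varepsilon^2$ observations.*

The upper bound is a standard minimum distance argument and searches over all functions.

### 3.2 Polynomial Time

**Theorem 2.** *Let $\ell=\lceil\varepsilon^{-1}\log k\rceil$ and $M=\lceil k^{\alpha}\ell^{13}\rceil$. The method of Section 4 runs in time polynomial in $k$ and $1/\varepsilon$. It either rejects or returns a function $\hat f$, with the following guarantees.*

1. *If $P\in F$, it rejects with probability at most $1/10$.*
2. *For every $P$, the probability that it returns a function with $\operatorname{dep}(\hat f)>\varepsilon$ is at most $1/10$.*

*In particular it solves all three tasks.*

Nothing is assumed about $p$, $n$ or $f$. The exponents have a simple explanation. With $s$ observations per row, the method can choose among about $s^2$ shifts. On a cycle all $k$ shifts are possible, which gives $s=k^{1/2}$. On the integers the row means leave only about $k/\sqrt s$ shifts, and $s^2=k/\sqrt s$ gives $s=k^{2/5}$.

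### 3.3 Computational Lower Bounds

We use the low-degree framework (Hopkins, 2018; Schramm and Wein, 2022; Rush et al., 2023). A *prior of size $M$* is the law of a random positive $k\times k$ matrix $\Lambda$ whose total $|\Lambda|$ lies in $[M/2,3M/2]$. Given $\Lambda$, the cell counts are independent Poisson variables with means $\Lambda_{xy}$. They form a sample of Poisson size from $P=\Lambda/|\Lambda|$.

Two priors are *indistinguishable in degree $D$* if
$$|\mathbf E_1\varphi-\mathbf E_0\varphi|\le o(1)\sqrt{\operatorname{Var}_0\varphi}\qquad(k\to\infty),$$
uniformly over polynomials $\varphi$ of degree at most $D$ in the counts.

**Theorem 3.** *Fix $0<\delta<1/10$ and let $\varepsilon=c\delta$ and $D\le k^{\delta/100}$. Under either constraint and for $M\le k^{\alpha-\delta}$, there are priors $\Pi_0,\Pi_1$ of size $M$ for which (i) and (ii) hold.*

*(i) Model test. Under $\Pi_0$, the law $P$ lies in $F$ (cyclic constraint), or within $k^{-10}$ of a member of $F$ supported on $[k]^2$ (integer constraint). Under $\Pi_1$ we have $\mathrm{TV}(P,F)>\varepsilon$ with probability $1-o(1)$. The priors are indistinguishable in degree $D$, although exhaustive search distinguishes them from $Ck\log k/\varepsilon^2$ observations.*

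*(ii) Regression. Let $f$ be the regression function under $\Pi_0$. Its values are independent, with all point probabilities at most $Ck^{-4/5}$. With probability $1-o(1)$, every $\hat f$ with $\operatorname{dep}(\hat f)\le\varepsilon$ recovers $f(x)-f(x')$ modulo $k$ to within $k^\delta$ for 99% of the pairs. Yet*
$$\big|\operatorname{Cov}\big(\varphi,\,t(f(x),f(x'))\big)\big|\le o(1)\sqrt{\operatorname{Var}\varphi},$$
*uniformly over $x\neq x'$, functions $|t|\le1$ and polynomials $\varphi$ of degree at most $D$.*

*(iii) Direction. Under the cyclic constraint and for $M\le k^{5/4-\delta}$, there is a prior of size $M$ under which $P\in F$ and, with probability $1-o(1)$, $\mathrm{TV}(P,B)>\varepsilon$. It is indistinguishable in degree $D$ from its transpose.*

The error $k^{-10}$ in (i) cannot be detected at these sample sizes. Theorem 3 is an unconditional statement about polynomials. Such bounds are the usual evidence that no polynomial-time algorithm exists, but that last step is conjectural.

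## 4 Method for Causal Inference

Rows can be compared in an $\ell_2$ norm by counting coincidences. For general noise, however, a few likely values dominate the count. We therefore learn a weighted norm together with the function. Taking weights from a sample is the flattening idea of Diakonikolas and Kane (2016). Here it has to be iterated, since good weights need aligned rows and alignment needs good weights.

Under the integer constraint we also project onto a learned subspace of dimension about $k^{4/5}$. The weights are adapted to this subspace in the manner of Lewis (1978).

### 4.1 Regression Method

Residuals are regarded as elements of $\mathbb Z_K$. With $h=\lceil3k^{4/5}\sqrt{\log k}\rceil$, the parameters are as follows.

| constraint | $K$ | candidate shifts $\mathcal E$ | dimension $r$ |
|---|---|---|---|
| integer | $10k$ | $\{-h,\dots,h\}$ | $8h+1$ |
| cyclic | $k$ | $\mathbb Z_k$ | $k$ |

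Integer residuals will stay in $(-2k,2k)$, so reducing them modulo $K$ loses nothing. Put $s=\lceil\ell^9\sqrt r\rceil$. For a positive weight $\mu$ on $\mathbb Z_K$ let $\|v\|_\mu^2=\sum_z v(z)^2/\mu(z)$ and $|\mu|=\sum_z\mu(z)$.

**Slots.** If $x$ occurs $M_x$ times, form $\lfloor\ell kM_x/M\rfloor$ disjoint groups of $\lfloor M/(\ell k)\rfloor$ of its observations. We call these groups *slots* and let $x_1,\dots,x_J$ be their $X$-values. Then $K\le J\le\ell k$. A *batch* consists of $s$ so far unused observations from one slot. If $x$ has no slot we set $\hat f(x)=0$.

**Initialization.** Under the cyclic constraint let $f_0=0$, $\mu_0=1/k$ and $V=\mathbb R^K$.

Under the integer constraint let $f_0(x)$ be the rounded mean of $Y$ in a batch from the first slot of $x$. Under both constraints, $\hat a_j,\hat a_j'$ denote empirical laws of $Y-f_0(X)$ in batches from slot $j$, drawn afresh in each step. For the integer constraint put $U=\{-3h,\dots,3h\}$, $H=|U|$ and
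$$\mu_0(z)=\frac1K+\frac2H\,\hat a_1\big([z-5h,z+5h]\big).$$
Let $A(a)$ be the $K\times H$ matrix with columns $a^e/\sqrt{H\mu_0}$, $e\in U$. Compute
$$\hat S=\frac1J\sum_jA(\hat a_j)A(\hat a_j')^\top .$$
Let $V$ be spanned by the $r$ top eigenvectors of $\hat S+\hat S^\top$, each multiplied entrywise by $\sqrt{\mu_0}$.

**Algorithm 1** (Discrete regression with learned weights). Start with $\mu=\mu_0$ and repeat the following steps $t^*=\lceil\log_2k\rceil$ times.

1. *Balance.* Let $\mathsf P$ be the orthogonal projection onto $V/\sqrt\mu$. While some $z$ has $\mathsf P_{zz}>r\mu(z)$, double $\mu(z)$ and recompute $\mathsf P$.
2. *Align.* Put $\hat f(x_1)=f_0(x_1)$. For every other $x$, with first slot $j$, and every $e\in\mathcal E$ compute
$$\Big\langle\mathsf P\,\frac{(\hat a_j)^{-e}-\hat a_1}{\sqrt\mu},\ \mathsf P\,\frac{(\hat a_j')^{-e}-\hat a_1'}{\sqrt\mu}\Big\rangle ,$$
using the same batches for all $(x,e)$. Take the median of $\lceil10\log k\rceil$ independent repetitions. Put $\hat f(x)=f_0(x)+e$ for the $e$ with the smallest median.
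3. *Reweight.* Take one unused observation from each slot and add the empirical law of the $J$ residuals $Y-\hat f(X)$ to $\mu$.

### 4.2 Independence Test

Take two new batches from each slot and let $\hat b_j,\hat b_j'$ be the empirical laws of $Y-\hat f(X)$. Let $\hat b,\hat b'$ be their averages over $j$, and put
$$T=\frac1J\sum_j\langle\hat b_j-\hat b,\ \hat b_j'-\hat b'\rangle_\mu .$$
Return $\hat f$ if $T\le\ell^{-4}$, and reject otherwise.

## 5 Conclusions and Future Work

Discrete additive noise models can be fitted and tested in polynomial time from a mostly empty table, without assumptions on the mechanism. The exponents $7/5$ and $3/2$ are matched by low-degree lower bounds and lie well above the statistical rate for regression.

We have not determined the computational exponent of the direction task alone. Our cyclic bounds are $5/4$ and $3/2$, and for integers we have only the upper bound. The sample size of the model test with unlimited computation is also open. Finally, the power of $\ell$ is not optimized and we report no experiments, so the practical value of the method remains to be assessed.

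## Appendix

### A Proof of Theorem 1

**Upper bound.** Let $\mathcal C$ consist of the following laws and their transposes: $p(x)n(y-f(x))$ with $f:[k]\to[k]$, $p>0$, and $n$ having support $\mathbb Z_k$ (cyclic) or $\mathbb Z\cap(-k,k)$ (integer). Normalizing $n(0)>0$ shows that every member of $F\cup B$ supported on $[k]^2$ is in the closure of $\mathcal C$.

Consider the sets $\{Q>Q'\}$ with $Q,Q'\in\mathcal C$. There are at most $4k^{2k}$ choices of the two orientations and functions. Each choice fixes the two supports, and on their intersection $\log Q-\log Q'$ lies in a linear space of dimension at most $6k$. The corresponding sets thus have VC dimension at most $6k$. Hence the empirical measure deviates from $P$ on them by at most $C\sqrt{k/M}$, uniformly and in expectation (Devroye and Lugosi, 2001). By McDiarmid's inequality and a union bound, the largest deviation $\Delta$ over all the sets is at most $C\sqrt{k\log k/M}$ with probability $0.99$.

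The minimum distance estimate $\hat Q\in\mathcal C$ of Yatracos (1985) satisfies
$$\mathrm{TV}(\hat Q,P)\le3\,\mathrm{TV}(P,\mathcal C)+2\Delta+1/M\le\varepsilon/3 .$$
Its orientation is therefore the correct direction. If we use only forward laws, its function satisfies $\operatorname{dep}(\hat f)\le3\,\mathrm{TV}(\hat Q,P)\le\varepsilon$.

**Lower bound.** We first give a criterion for being far from $F$.

**Lemma 4.** *If $P(X=x)\ge1/(3k)$ for all $x$, then*
$$k^{-2}\sum_{x,x'}\min_e\mathrm{TV}(P_x,P_{x'}^e)\le12\,\mathrm{TV}(P,F).$$

*Proof.* Let $p'(x)n(y-f(x))$ be at distance $\eta$ from $P$. Replacing $p'$ by the marginal $p$ of $P$ gives $\sum_xp(x)\mathrm{TV}(P_x,n^{f(x)})\le2\eta$. The unweighted average is then at most $6\eta$. Now apply the triangle inequality. $\square$

For $0<a\le1/2$ define the *sign model*
$$\Lambda_{xy}=\lambda\big(1+a\,\sigma(y-f(x))\big),\tag{1}$$
with independent uniform signs $\sigma(z)$ and independent uniform $f(x)\in\mathbb Z_k$. Clearly $P\in F$.

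Apply McDiarmid's inequality first to $\sigma$ and then to $f$. Outside an event of probability $e^{-k^{0.1}}$, the sum of $\sigma$ and its autocorrelations at nonzero lags are $O(k^{0.6})$, and so are
$$\sum_x\sigma(y-f(x))\quad\text{and}\quad\sum_x\sigma(y-f(x))\,\sigma(y'-f(x+e))\qquad\text{for all }y\ne y'\text{ and all }e.$$
Distinct columns are then at distance $(1+o(1))a/2$ under every shift. Lemma 4, applied to the transpose, gives
$$\mathrm{TV}(P,B)\ge a/36.\tag{2}$$

Take $a=40\varepsilon$, $M=\lfloor ck\log k/a^2\rfloor$ and $\lambda=4M/k^2$. With probability $1-o(1)$ the Poisson table supplies $M$ independent draws from $P$. Condition $\sigma$ on the event $\mathcal G$ that $|\sum_z\sigma(z)|\le1$ and that all its unnormalized Fourier coefficients have modulus at most $\sqrt k\log k$. This event has probability at least $c/\sqrt k$, so (2) still holds with probability $1-o(1)$.

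Let $\mathbb Q$ be the law under which the counts are independent, each an equal mixture of $\mathrm{Poi}(\lambda(1\pm a))$. It is invariant under transposition. It therefore suffices to show that the $\chi^2$ divergence of the conditioned model from $\mathbb Q$ tends to zero.

The two Poisson laws have densities $1\pm w$ with respect to their mixture. Comparison with the Hellinger distance gives $\beta:=\mathbf Ew^2\le\lambda(\sqrt{1+a}-\sqrt{1-a})^2\le2\lambda a^2$. Put $\theta=\operatorname{artanh}\beta$. For small $c$ we have $\theta k\le0.01\log k$.

For an independent copy $\sigma'$ let $S_e=\sum_z\sigma(z)\sigma'(z+e)$. Since $1\pm\beta=e^{\pm\theta}/\cosh\theta$,
$$1+\chi^2=\mathbf E\Big(\frac1k\sum_e\frac{e^{\theta S_e}}{\cosh^k\theta}\Big)^k\le\mathbf Ee^W,\qquad W=\sum_e(e^{\theta S_e}-1)-k^2\log\cosh\theta .$$
For $\sigma,\sigma'\in\mathcal G$ we have $\sum_eS_e\le1$, so
$$W\le\theta+\frac{\theta^2}2\Big(e^{\theta\max_e|S_e|}\sum_eS_e^2-k^2\Big)+k^2\theta^4 .$$
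Parseval's identity gives $\sum_eS_e^2\le k^2\log^2k$, so $W\le k^{0.02}$ always.

Fix $\sigma\in\mathcal G$ and let $\sigma'$ be unconditioned. Then $(\sum_eS_e^2)^{1/2}$ is a convex function of $\sigma'$ with mean at most $k$ and Lipschitz constant at most $\sqrt k\log k$. A convex $b$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/(8b^2)}$ (Boucheron et al., 2013, Theorem 6.10). Together with Hoeffding's inequality this gives
$$\Big(\sum_eS_e^2\Big)^{1/2}\le k+k^{0.6},\qquad\max_e|S_e|\le k^{0.6},$$
outside an event of probability $e^{-k^{0.1}}$. These two bounds imply $W\le o(1)$. Conditioning $\sigma'$ on $\mathcal G$ costs a factor $C\sqrt k$, so
$$1+\chi^2\le e^{o(1)}+C\sqrt k\,e^{k^{0.02}-k^{0.1}}\to1.\qquad\square$$

### B Proof of Theorem 2

Each slot holds about $k^{\alpha-1}\ell^{12}$ observations, and the method uses at most $Cs\log^2k$ of them, which is fewer. We condition on the $X$-values, so that all batches are independent. Put $\tau=\sqrt r/s\le\ell^{-9}$.

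**Lemma 5.** *Let $\xi,\xi'$ be independent random vectors, each with mean $g$ and covariance $\Sigma$. With probability at least $0.99$,*
$$\big|\langle\xi,\xi'\rangle-|g|^2\big|\le|g|^2/4+C\|\Sigma\|_F .$$

*Proof.* The variance of $\langle\xi,\xi'\rangle$ is $2g^\top\Sigma g+\operatorname{tr}\Sigma^2\le2|g|^2\|\Sigma\|_F+\|\Sigma\|_F^2$. Apply Chebyshev's inequality. $\square$

We will use that the empirical law of a batch from $a$ has covariance $\preceq\operatorname{diag}(a)/s$, and that the Frobenius norm is monotone on positive semidefinite matrices.

Let $a_j$ be the law of $Y-f_0(X)$ in slot $j$ and let $a=a_1$. If $P\in F$ then $a_j=a^{e_j}$ for some $e_j$. In the integer case $s\ge k^{2/5}$, so by Hoeffding's inequality all row means are accurate to $k^{4/5}\sqrt{\log k}$ with probability $1-o(1)$. Hence under both constraints we may assume $e_j\in\mathcal E$ whenever $P\in F$.

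**Lemma 6 (the subspace).** *Let $P\in F$ under the integer constraint. With probability at least $0.98$, every $a^e$ with $|e|\le2h$ has squared $\|\cdot\|_{\mu_0}$-distance at most $C\ell^4\tau$ from $V$.*

*Proof.* We use two results on a sum $Z$ of independent centered matrices $Z_i$ with at most $K$ rows and columns. Let $v=\max(\|\mathbf EZZ^\top\|,\|\mathbf EZ^\top Z\|)$. If $\|Z_i\|\le b$ for all $i$, then
$$\mathbf P(\|Z\|\ge t)\le2K\exp\Big(-\frac{t^2/2}{v+bt/3}\Big)\tag{3}$$
(Tropp, 2012). Without a boundedness assumption,
$$\mathbf E\|Z\|^2\le Cv\log K+C\log^2K\ \mathbf E\max_i\|Z_i\|^2\tag{4}$$
(Tropp, 2016).

*One batch.* Since $sH/K\ge k^{1/5}$, Chernoff's bound shows that with probability $1-o(1)$
$$H\mu_0(z)\ge a([z-5h,z+5h])\quad\text{for all }z.$$
Fix such a $\mu_0$. Let $z$ be drawn from $a_j$ and let $\Gamma=A(\delta_z)$. Both $\Gamma\Gamma^\top$ and $\Gamma^\top\Gamma$ are diagonal, and $\|\Gamma\|^2\le K/H$. The diagonal entries of $\mathbf E\Gamma\Gamma^\top$ are $a_j(y-U)/(H\mu_0(y))\le1$. Those of $\mathbf E\Gamma^\top\Gamma$ are, for $e\in U$,
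$$\sum_y\frac{a(y)}{H\mu_0(y+e_j+e)}\le\sum_{y:\,a(y)>0}\frac{a(y)}{a([y-h,y+h])}\le\frac{2K}h .$$
The last step follows by cutting $\mathbb Z_K$ into intervals of length at most $h$, each of which contributes at most one.

Write $A_j=A(a_j)$, $E_j=A(\hat a_j)-A_j$, $E_j'=A(\hat a_j')-A_j$ and $\nu=2K/(hs)$. We obtain
$$\mathbf EE_jE_j^\top\preceq s^{-1}I,\qquad\mathbf EE_j^\top E_j\preceq\nu I,\qquad\mathbf E\max_j\|E_j\|^4\le C\ell^4\nu^2,$$
where the last bound follows from (3). The same holds for $E_j'$. Note that $\nu/J\le2/(hs)$.

*The signal.* Let $v_e=a^e/\sqrt{\mu_0}$ and $S=J^{-1}\sum_jA_jA_j^\top$. We have $A_jA_j^\top=H^{-1}\sum_{e\in e_j+U}v_ev_e^\top$ and $[-2h,2h]\subset e_j+U\subset[-4h,4h]$. Hence
$$\operatorname{rank}S\le r,\qquad v_ev_e^\top\preceq HS\quad(|e|\le2h).\tag{5}$$
Let $Q_j=S^{-1/2}A_j$, using the pseudo-inverse. Then $\sum_jQ_jQ_j^\top\preceq JI$.

For the moment, number the slots so that $e_1\le\dots\le e_J$. If $i\le j\le i'$, then $e_j+U$ is covered by $e_i+U$ and $e_{i'}+U$. Thus $A_jA_j^\top\preceq A_iA_i^\top+A_{i'}A_{i'}^\top$. Averaging over $i$ and $i'$ gives $\|Q_j\|^2\le J/j+J/(J-j+1)$, and therefore $\sum_j\|Q_j\|^2\le CJ\ell$.

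*The error.* We have $\hat S-S=S^{1/2}G'+G^\top S^{1/2}+R$ with
$$G=\frac1J\sum_jQ_jE_j^\top,\qquad G'=\frac1J\sum_jQ_jE_j'^\top,\qquad R=\frac1J\sum_jE_jE_j'^\top .$$
For $G$ the parameter $v$ is at most $\max(\nu/J,\,C\ell/(sJ))$, and the summands have norm at most $\|E_j\|/\sqrt J$. The matrix $G'$ has the same law. For $R$ we have $v\le\nu/(sJ)$. So (4) gives
$$\mathbf E\|G\|^2=\mathbf E\|G'\|^2\le\frac{C\ell^4}{hs},\qquad\mathbf E\|R\|^2\le\frac{C\ell^6}{hs^2}.$$
With probability $0.99$, then, $\|G\|,\|G'\|\le\gamma$ and $\|R\|\le\gamma^2$, where $\gamma^2=C\ell^4/(s\sqrt h)$. For unit vectors $w$ this implies
$$|w^\top(\hat S-S)w|\le2\gamma(w^\top Sw)^{1/2}+\gamma^2\le\tfrac12w^\top Sw+3\gamma^2 .$$
Taking $w\in\ker S$ shows that the $(r+1)$-th largest eigenvalue of $(\hat S+\hat S^\top)/2$ is at most $3\gamma^2$. If $w$ is orthogonal to the top $r$ eigenvectors, it follows that $w^\top Sw\le12\gamma^2$. By (5), $\langle w,v_e\rangle^2\le12H\gamma^2\le C\ell^4\tau$. $\square$

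Under the cyclic constraint all translates lie in $V$, so no such lemma is needed.

**The weights, for arbitrary $P$.** Let the columns of $W$ be a basis of $V$ and put $\Phi=\log\det(W^\top\operatorname{diag}(1/\mu)W)$. The weights only increase, so $\Phi$ only decreases. A weight is doubled only if it is below one, and $|\mu_0|\le5$. Thus all weights stay in $[1/K,t^*+5]$, and $\Phi$ decreases by at most $Cr\log k$ in total.

Doubling $\mu(z)$ multiplies the determinant by $1-\mathsf P_{zz}/2$. It therefore lowers $\Phi$ by at least $r/2$ times the mass added. Consequently
$$|\mu|\le C\log k\tag{6}$$
throughout, and there are at most $CK\log k$ doublings. This also proves the bound on the running time.

Let $b_j$ be the law of $Y-\hat f(X)$ in slot $j$ after an alignment step, and let $\bar b=J^{-1}\sum_jb_j$. In the following reweighting step, the number $m_z$ of residuals equal to $z$ is a sum of independent Bernoulli variables and has mean $J\bar b(z)$. Hence
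$$\mathbf E\frac1{1+m_z}=\int_0^1\mathbf E\,t^{m_z}\,dt\le\int_0^1e^{-(1-t)J\bar b(z)}\,dt\le\frac1{J\bar b(z)} .$$
The new weight $\mu'$ is at least $(1+m_z)/J$ at $z$, because $J\ge K$. So $\mathbf E\|\bar b\|_{\mu'}^2\le1$. With probability $0.99$, every round therefore ends with
$$\|\bar b\|_{\mu'}\le10\sqrt{t^*}.\tag{7}$$

**Alignment, for $P\in F$.** Consider the alignment step of round $t$ and put $u_t=\|a\|_\mu$. For a candidate $(x,e)$ let $\Delta=a^{e_j-e}-a$ and $w=(a^{e_j-e}+a)/\mu$. The covariance $\Sigma$ of either vector in the statistic satisfies
$$s^2\|\Sigma\|_F^2\le\sum_{z,z'}\mathsf P_{zz'}^2\,w(z)w(z')\le\sum_z\mathsf P_{zz}\,w(z)^2\le r\sum_z\mu(z)w(z)^2 ,$$
where the last step uses the balancing. Thus $\|\Sigma\|_F\le\tau(2u_t+\|\Delta\|_\mu)$. The mean is $g=\mathsf P(\Delta/\sqrt\mu)$. Since $\mu\ge\mu_0$, Lemma 6 gives $|g|^2\ge\|\Delta\|_\mu^2-C\ell^4\tau$.

With probability $1-o(1)$, all medians in all rounds obey the bound of Lemma 5. The candidate $e=e_j$ has $\Delta=0$, so its median is at most $C\tau u_t$. The selected candidate therefore satisfies $\|\Delta\|_\mu^2\le C\tau(u_t+\ell^4+\|\Delta\|_\mu)$. Hence
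$$\|b_j-a\|_\mu^2\le C\tau(u_t+\ell^4)\le u_t+1\qquad\text{for all }j.\tag{8}$$
Norms decrease when $\mu$ increases, so (7) and (8) give
$$u_{t+1}\le10\sqrt{t^*}+\sqrt{u_t+1}\le10\sqrt{t^*}+1+u_t/2 .$$
As $u_1\le\sqrt K$, we get $u_{t^*}\le C\sqrt{t^*}\le\ell$. By (8), the final function and weight satisfy
$$\bar D:=\frac1J\sum_j\|b_j-\bar b\|_\mu^2\le C\tau\ell^4\le C\ell^{-5}.\tag{9}$$

**The test, for arbitrary $P$.** Apply Lemma 5 to the vector $\big((\hat b_j-\hat b)/\sqrt{J\mu}\big)_j$ and its primed copy. The squared norm of the mean is $\bar D$. Subtracting the average over $j$ is an orthogonal projection, and $\mu\ge1/J$. Therefore
$$\|\Sigma\|_F\le\frac1{sJ}\Big(\sum_{j,z}\frac{b_j(z)^2}{\mu(z)^2}\Big)^{1/2}\le\frac{(\|\bar b\|_\mu^2+\bar D)^{1/2}}s .$$
Given (7), we have $|T-\bar D|\le\bar D/2+\ell^{-5}$ with probability $0.99$. If $P\in F$, the method then accepts by (9).

Conversely, acceptance implies $\bar D\le4\ell^{-4}$. By Cauchy–Schwarz and (6),
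$$\frac1J\sum_j\mathrm{TV}(b_j,\bar b)\le(|\mu|\bar D)^{1/2}\le1/\ell .$$
The left side is $\operatorname{dep}(\hat f)$ computed with the law of $X$ replaced by the empirical law of $x_1,\dots,x_J$. That law is within $1/\ell$ of the empirical law of all observed $X$-values, which is within $1/\ell$ of the true law with probability $0.99$. Changing $P$ by $\eta$ changes $\operatorname{dep}$ by at most $3\eta$. Hence $\operatorname{dep}(\hat f)\le7/\ell\le\varepsilon$.

For each of the two claims, the failure probabilities add up to less than $1/10$. $\square$

### C Proof of Theorem 3

**From polynomials to cumulants.** Suppose that $\Lambda_i\ge m_i>0$ in every cell $i$, with deterministic $m_i$. Let $\zeta_i$ equal $\Lambda_i/\sqrt{m_i}$ up to a deterministic additive constant. Let $\kappa_d$ be the tensor of joint cumulants $\kappa(\zeta_{i_1},\dots,\zeta_{i_d})$, and let $\kappa_d(t)$ be that of $\kappa(t,\zeta_{i_1},\dots,\zeta_{i_d})$. Tensors carry the Frobenius norm. The next lemma is a Poisson version of bounds by Schramm and Wein (2022) and Rush et al. (2023).

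**Lemma 7.** *Let $\varphi$ have degree at most $D$.*

*(a) If $t$ is a bounded function of the latent variables, then $\operatorname{Cov}(\varphi,t)^2\le\operatorname{Var}\varphi\,\sum_{d=1}^D\|\kappa_d(t)\|^2$.*

*(b) If two priors satisfy $\|\kappa_d^{(1)}-\kappa_d^{(0)}\|\le\eta^d$ for $1\le d\le D$, where $D\eta\le1/2$, then $|\mathbf E_1\varphi-\mathbf E_0\varphi|\le2D\eta\sqrt{\operatorname{Var}_0\varphi}$.*

*Proof.* The conditional mean $\bar\varphi(\zeta)=\mathbf E[\varphi\mid\Lambda]$ is a polynomial of degree at most $D$. Let $\pi_\zeta$ be the conditional law of the counts. For a multi-index $j$ let $H_j=\partial_\zeta^j\pi_\zeta/\pi_\zeta$, so that $\mathbf E[\varphi H_j\mid\Lambda]=\partial^j\bar\varphi$. Summing over all count tables gives
$$\sum\frac{\pi_{\zeta+w}\,\pi_{\zeta+w'}}{\pi_\zeta}=\exp\sum_i\frac{m_iw_iw_i'}{\Lambda_i}.$$
So the $H_j$ are orthogonal and $\mathbf EH_j^2\le j!$.

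Let $R(w)=\sum_{j\ne0}r_jw^j/j!$ be a power series, with derivative tensors $r_d$ at zero. Cauchy–Schwarz gives
$$\big(\mathbf E[R(\partial)\bar\varphi]\big)^2\le\operatorname{Var}\varphi\sum_{d=1}^D\|r_d\|^2/d! .$$

For (a), take $R=\mathbf E[(t-\mathbf Et)e^{\langle w,\zeta\rangle}]/\mathbf Ee^{\langle w,\zeta\rangle}$. Then $r_d=\kappa_d(t)$ and $\mathbf E[R(\partial)\bar\varphi]=\operatorname{Cov}(\bar\varphi,t)=\operatorname{Cov}(\varphi,t)$. This identity holds by definition for $\bar\varphi=e^{\langle w,\zeta\rangle}$, and for polynomials by comparing coefficients.

For (b), take $R=\mathbf E_1e^{\langle w,\zeta\rangle}/\mathbf E_0e^{\langle w,\zeta\rangle}-1$. In the same way $\mathbf E_0[R(\partial)\bar\varphi]=\mathbf E_1\varphi-\mathbf E_0\varphi$. Here $r_d$ is a sum, over set partitions of $\{1,\dots,d\}$, of tensor products of cumulant differences. Thus $\|r_d\|\le(d\eta)^d$. $\square$

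We bound the cumulants by conditioning on latent variables, as Even, Giraud and Verzelen (2025) do for clustering.

**Lemma 8.** *Let $\theta_x=(f(x),u_x)$ be independent over $x\in[k]$. Assume that $f(x)\in\mathbb Z_k$ has point probabilities at most $C/h$, where $1\le h\le k$. Let $\iota$ label a partition of $\mathbb Z_k$ into intervals of length at most $L$. Let $\sigma_i$ be independent centered complex variables of modulus one, independent of $\theta$. Suppose that*
$$\zeta_{xy}=g(y,\theta_x)+\operatorname{Re}\big(g'(y,\theta_x)\,\sigma_{\iota(y-f(x))}\big),\qquad\sum_yg(y,\theta_x)^2\le\gamma_0,\qquad|g'|^2\le\beta .$$
*Put $\gamma=\max(\gamma_0,\,C\beta L^2k/\sqrt h)$. Then, for every function $|t|\le1$ of two of the $\theta_x$,*
$$\|\kappa_d\|^2\le k\,(d^7\gamma)^d,\qquad\|\kappa_d(t)\|^2\le(Cd^7\gamma)^d .$$

*Proof.* Fix cells $(x_i,y_i)$, $1\le i\le d$. By the law of total cumulance (Brillinger, 1969), their cumulant equals $\sum_\pi\kappa(Z_I:I\in\pi)$. Here $\pi$ runs over the partitions of $\{1,\dots,d\}$, and $Z_I$ is the cumulant of the cells in $I$ given $\theta$.

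The variable $Z_I$ depends only on the $\theta_{x_i}$ with $i\in I$. If $I=\{i\}$, it equals $g(y_i,\theta_{x_i})$. If $|I|=b\ge2$, then $|Z_I|\le b^b\beta^{b/2}$, and $Z_I$ vanishes unless all $y_i-f(x_i)$, $i\in I$, have the same label.

Join two rows if they occur in a common block $I$. By independence, the term of $\pi$ vanishes unless this graph on the distinct rows is connected. Expand the remaining outer cumulants into products of moments. Each product has the form $\mathbf E\prod_IZ_I$, where each $Z_I$ is evaluated at one of several independent copies of $\theta$. The absolute coefficients, summed over $\pi$ and over the expansion, total at most $d^{2d}$. By the triangle inequality it suffices to show that the square of one such product, summed over all $y$ and all connected $x$, is at most $k(d^3\gamma)^d$.

Write the square using a second, primed family of copies. The sum over $y$ factorizes over the blocks. A singleton contributes at most $\gamma_0$, by Cauchy–Schwarz. A block of size $b\ge2$ contributes at most $b^{2b}\beta^bkL^{b-1}$. It contributes zero unless, in the copy assigned to it, the values of $f-f'$ on its rows differ pairwise by less than $2L$ modulo $k$.

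If there are $v$ distinct rows, choose a spanning tree of their graph. Removing its leaves one at a time shows that these constraints hold with probability at most $(CL/h)^{v-1}$. There are at most $d^d$ equality patterns of the $x_i$, and a pattern with $v$ distinct rows has at most $k^v$ realizations. Since $v-1\le\sum_I(|I|-1)$,
$$k^v(CL/h)^{v-1}\le k\prod_I(CLk/h)^{|I|-1}.$$
A block of size $b\ge2$ thus carries the total factor
$$b^{2b}\beta^bkL^{b-1}(CLk/h)^{b-1}\le b^{2b}\,h\,(C\beta L^2k/h)^b\le b^{2b}\gamma^b .$$
This proves the first bound.

When $t$ is present, it forms a block of its own, because it is a function of $\theta$. A term now vanishes unless every row is connected to one of the two rows on which $t$ depends. Use a spanning forest rooted at these two rows. The roots are not summed over, so the leading factor $k$ disappears. The combinatorial factors grow by at most $C^d$. $\square$

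**Proof of (iii).** Use the sign model (1) with $a=1/2$ and $\lambda=M/k^2$. By (2) it is far from $B$ with probability $1-o(1)$. Take $m_i=\lambda/2$ and $\zeta_{xy}=\sqrt\beta\,\sigma(y-f(x))$, where $\beta=\lambda/2$. Lemma 8 applies with $L=1$, $h=k$ and $\gamma\le Ck^{-1/4-\delta}$.

Cumulants of odd order vanish. The covariance of two distinct cells is $0$ within a row and $\beta/k$ otherwise. So $\kappa_2$ differs from that of the transposed model by at most $\beta\sqrt{2k}\le k^{-1/4}$ in norm. For $d\ge4$, both models have $\|\kappa_d\|^2\le(Cd^7k^{-\delta})^d$. Lemma 7(b) applies with $\eta=k^{-\delta/20}$, and $D\eta\to0$. $\square$

**The priors for (i) and (ii).** We put a random signal on a carrier wave of period $q$. Shifts turn the carrier by multiples of $2\pi/q$. Under $\Pi_1$, half of the rows are also turned by $\pi/q$, which no shift can do. Using a high frequency to hide a phase from low moments is an idea of Bandeira, Niles-Weed and Rigollet (2020).

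Let $L=\lceil k^{\delta/4}\rceil$, $q=\lceil8/\delta\rceil$ and $\omega=e^{2\pi i/q}$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ that equals one on $[1/4,3/4]$. For $z\in[k]$ put $\iota(z)=\lfloor z/L\rfloor$ and
$$w(z)=\omega^z\,\psi(z/L-\iota(z))\,\mathbf 1\{z<L\lfloor k/L\rfloor\}.$$
With $\sigma_i$ independent and uniform on the unit circle, let $\xi_u(z)=\operatorname{Re}(u\,w(z)\sigma_{\iota(z)})$ and
$$\Lambda_{xy}=\frac M{k^2}\,\rho(z)\Big(1+\frac12\xi_{u_x}(z)\Big),\qquad z=y-f(x)\bmod k .$$
Under $\Pi_0$ all $u_x$ equal $1$. Under $\Pi_1$ they are independent and uniform on $\{1,e^{i\pi/q}\}$. The $f(x)$ are independent, and the envelope $\rho$ has average one. They are chosen as follows.

- *Cyclic constraint.* Let $\rho=1$ and $h=k$, and let $f(x)$ be uniform.
- *Integer constraint.* Let $\rho(z)\propto\exp(-\log^2k\,\cos(2\pi z/k))$ and $h=\lfloor k^{4/5}\rfloor$, and let $\mathbf P(f(x)=e)\propto\psi(e/h)$.

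Under $\Pi_0$ the law $P$ is a cyclic additive noise model with uniform $X$. In the integer case its noise has mass less than $k^{-10}$ outside $[k/4,3k/4]$. Removing this mass and renormalizing leaves an integer model supported on $[k]^2$.

**Distances.** Let $n_u\propto\rho\,(1+\xi_u/2)$. By Hoeffding's inequality, the normalizing constants are $(1+o(1))k$ with probability $1-o(1)$. Fix $u$ and $e$. Since the law of $\sigma$ is symmetric,
$$\mathbf E\big|\rho(z)(1+\tfrac12\xi_1(z))-\rho(z-e)(1+\tfrac12\xi_u(z-e))\big|\ge\tfrac12\,\mathbf E\big|\rho(z)\xi_1(z)-\rho(z-e)\xi_u(z-e)\big| .$$
If $z$ and $z-e$ have different labels, the two terms on the right are independent and centered. The right side is then at least $\rho(z)|w(z)|/\pi$. Suppose instead that they have the same label and $u=e^{i\pi/q}$. The arguments of $w(z)$ and $u\,w(z-e)$, when both are nonzero, differ by an odd multiple of $\pi/q$. The right side is then at least $\rho(z)|w(z)|\sin(\pi/q)/\pi$.

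The average of $\rho|w|$ is at least $c$, and $\max\rho\le C\log k$. Changing one $\sigma_i$ changes the average over $z$ of the absolute differences by at most $CL\log k/k$. By McDiarmid's inequality and a union bound over $e$, with probability $1-o(1)$,
$$\mathrm{TV}(n_1,n_{e^{i\pi/q}}^e)\ge c/q\quad\text{for all }e,\qquad\mathrm{TV}(n_1,n_1^e)\ge c\quad\text{for }L\le e\le k-L.\tag{10}$$

Under $\Pi_1$, about half of the pairs of rows have different $u_x$. By Lemma 4, $P$ is at distance at least $c/q$ from all cyclic models. This exceeds $\varepsilon=c\delta$ if the constant in $\varepsilon$ is small. The same bound holds for integer models, since reduction modulo $k$ makes them cyclic, fixes $P$ and does not increase distances.

Under $\Pi_0$, if $\operatorname{dep}(\hat f)\le\varepsilon$, then the residual laws of two rows are at distance at most $2\varepsilon$ on average. By (10), for all but a fraction $C\varepsilon\le0.01$ of the pairs, $\hat f(x)-\hat f(x')$ is within $L$ of $f(x)-f(x')$ modulo $k$. This is the recovery claim in (ii).

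Rounding the $\sigma_i$ to $k$-th roots of unity approximates all tables of both priors, to within $C/k$, by $e^{Ck\log k}$ candidates. The minimum distance estimate among these is within $\varepsilon/4$ of $P$ after $Ck\log k/\varepsilon^2$ observations, with probability $0.99$. Checking whether it is within $\varepsilon/2$ of a candidate from $\Pi_0$ distinguishes the priors.

**Cumulants of all orders.** In the integer case, $\rho(y-e)/\rho(y)=1+O(hk^{-1}\log^2k)$ for $0\le e\le h$. In both cases we may therefore take
$$m_{xy}=\frac{M\rho(y)}{4k^2},\qquad\zeta_{xy}=\frac{\Lambda_{xy}-M\rho(y)/k^2}{\sqrt{m_{xy}}} .$$
Lemma 8 applies to both priors with $\beta=CMk^{-2}\log k$. In the cyclic case $\gamma_0=0$. In the integer case
$$\gamma_0=C\,\frac Mk\Big(\frac hk\Big)^2\log^4k\le Ck^{-\delta}\log^4k .$$
In both cases $M/k\le Ck^{-\delta}\sqrt h$, so $\gamma\le k^{-\delta/3}$. Lemma 7(a) now completes the proof of (ii).

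For $q\le d\le D$ we have $k\le k^{\delta d/8}$, and hence
$$\|\kappa_d^{(1)}-\kappa_d^{(0)}\|\le2\big(D^7k^{\delta/8-\delta/3}\big)^{d/2}\le k^{-\delta d/20}.\tag{11}$$

**Cumulants of order below $q$.** In this step constants may depend on $\delta$. Condition on $\sigma$, so that the rows are independent. For integers $e$ we can write
$$\xi_u(y-e)=\operatorname{Re}\big(u\,\omega^{-e}W_y(e)\big).$$
Here $W_y$ extends to a smooth function on $\mathbb R$ whose $j$-th derivative is $O_j(L^{-j})$. Indeed, $\psi$ vanishes near the ends of each interval, including the points $e\equiv y\pmod k$ at which the representative of $y-e$ jumps. On the range of $f(x)$, the functions $e\mapsto\rho(y-e)/\sqrt{\rho(y)}$ satisfy the same derivative bounds up to logarithmic factors.

A moment of order $d<q$ within one row is thus a sum of a bounded number of terms
$$\mathbf E[u^b]\sum_e\mathbf P(f(x)=e)\,\omega^{-be}\,\Psi(e),\qquad|b|<q,$$
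where $\Psi$ is a product of such smooth functions, their conjugates and constants. The terms with $b=0$ are the same under both priors.

If $b\ne0$, then $\mathbf P(f(x)=e)\Psi(e)$ extends to a smooth function of compact support. In the integer case this comes from the factor $\psi(e/h)$. In the cyclic case $\Psi$ contains some $W_y$ or its conjugate, and we sum over the period $y-k<e\le y$, near whose ends $W_y$ vanishes. Since $\omega^b\ne1$, summing by parts $j$ times bounds the term by $O_j(k^CL^{-j})$, where $C$ does not depend on $j$. This is smaller than any fixed negative power of $k$.

Now multiply over the rows and average over $\sigma$. All moments of $\zeta$ of order below $q$ are polynomially bounded and agree under the two priors up to such an error. The same then holds for the cumulants, of which there are only polynomially many. So (11) holds for $d<q$ as well. Lemma 7(b) with $\eta=k^{-\delta/20}$ proves (i). $\square$
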